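\documentclass{elsart}
\usepackage{amsmath,amssymb}

\begin{document}

\begin{frontmatter}
\title{Escort statistics of the critical Ising chain: long--range order exactly for $q>1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the ground state of the periodic transverse--field Ising chain at its
quantum critical point, measured in the basis of the order parameter. It is shown
that the escort distribution of real order $q>0$ has long--range order if and only
if $q>1$. As a consequence, three or more critical square--lattice Ising
half--planes glued along a lattice diagonal are spontaneously magnetized, with no
additional coupling on the junction. The proof rests on an exact representation of
the measured spins by independent flips of arcs.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Entropies of order $q$ look at a probability distribution through its $q$--th
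power. This is so for R\'enyi's entropy~\cite{Re}, for that of Tsallis~\cite{Ts},
and for the hybrid entropy by which Jizba and Arimitsu~\cite{JA} joined the two.
The latter is built on an average over the normalized $q$--th power, the escort
distribution. It was intended for systems that are both self--similar and
non--local, with quantum phase transitions as a leading example. One should
therefore ask what the escort of a quantum critical state looks like. If it stays
critical, then $q$ merely deforms the scaling laws. If it does not, the generalized
statistics describes a different phase.

For the quantum Ising chain an answer has long been anticipated. When $2q$ is an
integer, the escort describes the binding of a ``book'' of $2q$ critical Ising
half--planes. Numerical work and renormalization arguments of Igl\'oi, Turban and
Berche~\cite{ITB} and of Cardy~\cite{Ca} indicate that the binding orders once
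there are more than two pages. St\'ephan, Furukawa, Misguich and
Pasquier~\cite{SFMP,SMP} linked the problem to R\'enyi's entropy of real order.
The numerics of Ref.~\cite{SMP} place a transition precisely at Shannon's value
$q=1$.

On the rigorous side, the closest result is due to Duminil--Copin, Garban and
Tassion~\cite{DGT}. For books bound along a lattice axis they proved order when
the pages are sufficiently many, and for three pages when the coupling along the
binding is sufficiently strong. Their random--cluster method needs an integer
number of pages. We know of no proof of order for $1<q<3/2$, or for three pages
without a reinforced binding. In this paper we establish the predicted threshold
for the chain, treating every real $q>0$.

\section{Escort distribution: statistics behind the hybrid entropy}

The escort of a distribution ${\mathcal P}=\{p_k\}$ is
$\varrho_k(q)=p_k^q/\sum_l p_l^q$. R\'enyi's entropy and the hybrid entropy of
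Ref.~\cite{JA} are, respectively,
\[
{\mathcal I}_q({\mathcal P})=\frac{1}{1-q}\ln\sum_k p_k^q\,,\qquad
{\mathcal D}_q({\mathcal P})=\frac{1}{1-q}
\left(e^{-(1-q)\sum_k\varrho_k(q)\ln p_k}-1\right).
\]
If $-\ln p_k$ is read as an energy, then $\varrho(q)$ is the Gibbs state at inverse
temperature $q$. The first entropy encodes its free energy and the second its mean
energy. We shall use only these definitions. The axiomatic derivation of
${\mathcal D}_q$, which was revisited in Ref.~\cite{IS}, plays no part below.

\section{Ising chain: a quantum critical system}\label{chain}

Consider a ring of $L\geq3$ spins with the critical Hamiltonian
\[
H=-\sum_{j=1}^L\left(\hat\sigma^z_j\hat\sigma^z_{j+1}+\hat\sigma^x_j\right).
\]
By the Perron--Frobenius theorem its normalized ground state $\psi$ is unique and
positive in the $\hat\sigma^z$ basis. It is invariant under rotations and under
the global spin flip. A measurement yields $\sigma\in\{\pm1\}^L$ with probability
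${\mathcal P}(\sigma)=\psi(\sigma)^2$. We write $\langle\cdot\rangle$ for the
average over the escort $\varrho_\sigma(q)\propto\psi(\sigma)^{2q}$, and put
\[
C(j)=\langle\sigma_0\sigma_j\rangle\,,\qquad
\bar\sigma=\frac1L\sum_j\sigma_j\,,\qquad
m_L^2=\langle\bar\sigma^2\rangle=\frac1L\sum_jC(j)\,.
\]
Three classical facts will be needed.

\begin{enumerate}
\item {\em Transfer matrix.} Let $\sinh2K=1$ and
${\mathcal T}(\sigma,\sigma')=\exp[K\sum_j\sigma'_j(\sigma_j+\sigma_{j+1})]$.
This is the diagonal transfer matrix of the critical square lattice. It commutes
with $H$, because the entries of both $H{\mathcal T}$ and ${\mathcal T}H$ equal
\[
-{\mathcal T}(\sigma,\sigma')\sum_j\left[\sigma_j\sigma_{j+1}+\sigma'_j\sigma'_{j+1}
+2-\sqrt2\,\sigma'_j(\sigma_j+\sigma_{j+1})\right].
\]
Hence $\psi$ is its Perron vector, and
$\psi=\lim_{t\to\infty}{\mathcal T}^t{\bf 1}/\|{\mathcal T}^t{\bf 1}\|$.

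\item {\em Positive correlations.} The function ${\mathcal T}^t{\bf 1}$ is a
marginal of a ferromagnetic Gibbs weight. The condition
$f(\sigma\vee\sigma')f(\sigma\wedge\sigma')\geq f(\sigma)f(\sigma')$ is preserved
by marginals~\cite{KR}, limits and positive powers. So for every $q>0$ increasing
functions are non--negatively correlated under $\varrho(q)$, also after one spin
is fixed. This is the FKG inequality~\cite{FKG}.

\item {\em Free fermions}~\cite{LSM,Pf}. Let
$S=\{j:\sigma_j\neq\sigma_{j+1}\}$ be the set of domain walls. It has even size.
Let $p(S)=2{\mathcal P}(\sigma)$ be its law and $\varphi=\sqrt p$. On functions of
$S\subset\{1,\ldots,L\}$, let $D_j$ multiply by $(-1)^{|S\cap\{j\}|}$ and let $F_j$
replace $S$ by the symmetric difference $S\triangle\{j\}$. Define the Majorana
operators
\[
\gamma_{2j-1}=A_j=D_1\cdots D_{j-1}F_j\,,\qquad\gamma_{2j}=B_j=-iA_jD_j\,.
\]
On even sets $H=-\sum_j(D_j+F_jF_{j+1})=-i\sum_{a=1}^{2L}\gamma_a\gamma_{a+1}$ with
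$\gamma_{2L+1}=-\gamma_1$, and $\varphi$ is the vacuum of this quadratic form.
Writing $s(t)=\sin(\pi t/L)$, the only non--zero contractions of distinct
operators are $(\varphi,iA_jB_k\varphi)=1/[L\,s(k-j+\frac12)]$.
\end{enumerate}

Take distinct $j_1,\ldots,j_n$ and distinct $k_1,\ldots,k_n$, and put $a_l=j_l$,
$b_l=k_l+\frac12$. Wick's theorem and Cauchy's determinant then give
\begin{equation}
\Big(\varphi,\prod_l iA_{j_l}B_{k_l}\,\varphi\Big)
=\prod_l\frac{1}{L\,s(b_l-a_l)}\,
\prod_{l<m}\frac{s(a_l-a_m)\,s(b_m-b_l)}{s(b_m-a_l)\,s(b_l-a_m)}\,.
\label{cauchy}
\end{equation}

\section{Random chords and the phases of the escort}

Call a pair $e=\{x,x+r\}$ of sites of the ring, $1\leq r\leq L/2$, a {\em chord}
of length $r$. It {\em covers} the spins $x+1,\ldots,x+r$. If $r=L/2$, a fair coin
decides which half of the ring is covered. For $1\leq r\leq L-1$ define
$\theta_r\in(0,1)$ and $w_r$ by
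\begin{equation}
\theta_r^2=\frac{s(r-\frac12)\,s(r+\frac12)}{s(r)^2}
=1-\frac{s(\frac12)^2}{s(r)^2}\,,\qquad
w_r=\frac{1-\theta_r}{1+\theta_r}\,.
\label{theta}
\end{equation}
Open each chord $e$ of length $r$ independently with probability $(1-\theta_r)/2$,
that is, with odds $w_e=w_r$. Start with all spins up and, for every open chord,
flip the spins that it covers. Let ${\mathcal P}^+$ be the law of the outcome, and
let ${\mathcal P}^-$ be its image under the global flip.

\medskip
\noindent{\bf Proposition.} {\em For every $L\geq3$,
${\mathcal P}=\frac12({\mathcal P}^++{\mathcal P}^-)$.}
\medskip

\noindent Formula (\ref{cauchy}) is classical, but we have not met this reading of
it elsewhere. It leads to our main result.

\medskip
\noindent{\bf Theorem.} {\em For the critical chain of Section~\ref{chain} the
following statements hold.}
\begin{enumerate}
\item {\em For every real $q>1$ there is $c(q)>0$ such that $C(j)\geq c(q)$ for
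all $L\geq3$ and all $j$.}

\item {\em For $0<q\leq1$ we have $m_L^2\to0$ as $L\to\infty$.}

\item {\em The order sets in continuously: $\limsup_Lm_L^2\leq6(q-1)^{1/6}$ for
$q>1$.}

\item {\em For $q>1$ we have
${\mathcal I}_q({\mathcal P})-{\mathcal I}_q({\mathcal P}^+)\to\ln2$ as
$L\to\infty$. Moreover, under $\varrho(q)$ any two disjoint arcs whose lengths tend
to infinity have Shannon mutual information at least $\ln2-o(1)$, however far
apart they lie.}
\end{enumerate}

For the classical counterpart, take $N$ copies of the half--plane
$\{(u,v)\in{\mathbb Z}^2:u+v\geq0\}$ and identify them along the diagonal $u+v=0$.
Give all nearest--neighbor bonds the critical coupling $K$. There are no bonds
along the binding, and $N=2$ gives back the square lattice.

\medskip
\noindent{\bf Corollary.} {\em For every $N\geq3$ the plus state of this book has
strictly positive magnetization on the binding.}

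\section{Steps in the proof}

The plan is as follows. Chords of length $r$ are open with probability of order
$r^{-2}$, so the mean number covering a given spin diverges, but only
logarithmically. We show that every escort with $q>1$ improves the exponent $2$.
The number then stays finite, and the initial direction of the spins survives. We
finally show that this direction can be read off locally.

\subsection{Independent chords}

The identities $\prod_{r=1}^{L-1}s(r)=L\,2^{1-L}$ and
$\prod_{r=0}^{L-1}s(r+\frac12)=2^{1-L}$ imply
\begin{equation}
\prod_{r=1}^{L-1}\theta_r=\frac{1}{L\,s(\frac12)}\geq\frac2\pi\,.
\label{wallis}
\end{equation}
Since $D_j=iA_jB_j$, Eqs.~(\ref{cauchy}) and (\ref{wallis}) give, for any set $T$
of sites,
\begin{equation}
\hat p(T)\equiv\sum_S(-1)^{|S\cap T|}p(S)
=\Big(\prod_{r=1}^{L-1}\theta_r\Big)^{|T|}
\prod_{\substack{j<k\\ j,k\in T}}\theta_{k-j}^{-2}
=\prod_{j\in T,\;k\notin T}\theta_{|k-j|}\,.
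\label{moments}
\end{equation}
Let $\omega$ be the set of open chords and $P$ its law. Let $\partial\omega$ be the
set of sites of odd degree in $\omega$. The parity of $|\partial\omega\cap T|$ is
that of the number of open chords with exactly one end in $T$. Thus the law of
$\partial\omega$ also has the Fourier coefficients (\ref{moments}), and so it
equals $p$. But $\partial\omega$ is the wall set under both ${\mathcal P}^\pm$.
This proves the Proposition.

We record two bounds. For $r\leq L/2$ we have
$1/(2r)\leq s(\frac12)/s(r)\leq\pi/(4r)$. Also
$w_r=(1-\theta_r^2)/(1+\theta_r)^2$ and
$w_r=\tanh(\frac12\ln\theta_r^{-1})\leq\frac12\ln\theta_r^{-1}$. Hence
\begin{equation}
\frac1{16r^2}\leq w_r\leq\frac1{r^2}\,,\qquad
\sum_{e\ni j}w_e\leq\frac12\ln\frac\pi2<\frac14\,.
\label{wbounds}
\end{equation}

\subsection{Lifting the escort}

From here to the end of Section~\ref{order} let $q>1$. We begin with a slightly
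more general setting. Select subsets $v_c$ of a finite set independently, with odds
$w_c$. Let $\omega$ be the set of selected indices and $P$ its law. Let
$\partial\omega$ be the symmetric difference of the selected subsets and $f$ its
law. Define
\[
Q(\omega)=P(\omega)\,f(\partial\omega)^{q-1}/\|f\|_q^q\,,\qquad
\|f\|_q^q=\sum_U|f(U)|^q\,.
\]
Under $Q$ the law of $\partial\omega$ is the escort of $f$. Removing $c$ from
$\omega$, and then applying H\"older's inequality, we find
\begin{equation}
Q(c\in\omega)\leq w_c\,\frac{\sum_Uf(U)\,f(U\triangle v_c)^{q-1}}{\|f\|_q^q}
\leq w_c\,.
\label{lift}
\end{equation}

Next introduce the operators
\[
{\mathcal N}_j(h)=\frac{1+h}2+\frac{1-h}2\,F_j\,.
\]
Such an operator multiplies the Fourier coefficient at $T$ by $h$ if $j\in T$, and
leaves it unchanged otherwise. For $h\geq1$ its $\ell^q$ norm is at most $h$. For
$0\leq h\leq1$ it simply adds $\{j\}$ to the list of independently selected
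subsets.

Suppose that the odds of the subsets containing $j$ add up to at most $1/4$. By
(\ref{lift}), the escort probability $t$ of the event $j\in\partial\omega$ is then
at most $1/4$. Split $f$ according to whether $j$ is present. The triangle
inequality gives
\[
\|{\mathcal N}_j(0)f\|_q\leq2^{1/q-1}\left[(1-t)^{1/q}+t^{1/q}\right]\|f\|_q
\leq\kappa\,\|f\|_q\,,
\]
where $\kappa=2^{1/q-1}[(3/4)^{1/q}+(1/4)^{1/q}]$. Strict concavity of $t^{1/q}$
shows that $\kappa<1$. Now ${\mathcal N}_j(h)=h+(1-h){\mathcal N}_j(0)$ and
$1-h\geq h\ln(1/h)$. Therefore, for $4/9\leq h\leq1$,
\begin{equation}
\|{\mathcal N}_j(h)f\|_q\leq e^{-(1-\kappa)(1-h)}\|f\|_q
\leq h^{4(1-\kappa)/9}\,\|f\|_q\,.
\label{contract}
\end{equation}

\subsection{Suppression of long chords}

From now on $Q$ is the lift for the chords themselves, with $f=p$. We claim that
every chord $e$ of length $r$ satisfies
\begin{equation}
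Q(e\in\omega)\leq w_r\left(\frac4r\right)^{\delta},\qquad
\delta=\frac89\,(1-\kappa)\min(1,q-1)>0\,.
\label{key}
\end{equation}

By rotation invariance take $e=\{x,y\}$ with $x=1$ and $y=r+1$. Let $V$ consist of
the other $L-2$ sites. Each $U\subset V$ is the trace on $V$ of exactly two even
sets, $S$ and $S\triangle e$. Put
\[
\bar p(U)=p(S)+p(S\triangle e)\,,\qquad
u(U)=2\,(-1)^{|U\cap(x,y)|}\sqrt{p(S)\,p(S\triangle e)}\,.
\]
We have $iB_xA_y=F_xF_y\prod_{x<j<y}D_j$. So, for $T\subset V$, the Fourier
coefficient of $u$ is $\hat u(T)=-(\varphi,\,iA_yB_x\prod_{j\in T}D_j\,\varphi)$.
Eq.~(\ref{cauchy}) evaluates it as
\[
\hat u(T)=\frac{\hat p(T)}{L\,s(r-\frac12)}\prod_{j\in T}h_j\,,
\]
where
\[
h_j=\frac{s(j-x)\,s(y-j)}{s(j-x-\frac12)\,s(y-j-\frac12)}
=1+\frac{s(\frac12)\,s(r-\frac12)}{s(j-x-\frac12)\,s(y-j-\frac12)}\,.
\]
Since $\hat p(T)$ is also the Fourier coefficient of $\bar p$, we obtain the exact
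identity
\begin{equation}
u=\frac1{L\,s(r-\frac12)}\prod_{j\in V}{\mathcal N}_j(h_j)\;\bar p\,.
\label{transport}
\end{equation}

For the inner sites, $x<j<y$, we have $h_j>1$. Using (\ref{theta}),
(\ref{wallis}) and $\theta_k=\theta_{L-k}$, their product telescopes:
\begin{equation}
\frac{\prod_{\rm inner}h_j}{L\,s(r-\frac12)}
=\frac{1}{L\,s(r-\frac12)}\prod_{k=1}^{r-1}\frac{s(k)^2}{s(k-\frac12)^2}
=\frac{\prod_{k=1}^{r-1}\theta_k^{-2}}{L\,s(\frac12)}
=\prod_{k=r}^{L-r}\theta_k\leq1\,.
\label{inner}
\end{equation}

For the outer sites, $j=y+k$ with $1\leq k\leq L-r-1$, we have $h_j<1$. Putting
$k'=L-r-k$, and recalling that $s(t)/t$ decreases on $(0,L)$, we also have
\[
h_j=\frac{s(k)}{s(k+\frac12)}\,\frac{s(k')}{s(k'+\frac12)}\geq\frac49\,.
\]
Telescoping once more, and using $s(r+\frac12)\geq r/L$, we get
\begin{equation}
\prod_{\rm outer}h_j=\frac{s(\frac12)}{s(r+\frac12)}\prod_{k=1}^{L-r-1}\theta_k^{-2}
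\leq\frac{\pi}{2r}\cdot\frac{\pi^2}{4}\leq\frac4r\,.
\label{outer}
\end{equation}

The operators in (\ref{transport}) commute. Apply the outer ones first, one at a
time. Just before the step at $j$, the current function is the law of a symmetric
difference of independently selected sets. These are the traces on $V$ of the
chords, together with some singletons other than $\{j\}$. By (\ref{wbounds}),
inequality (\ref{contract}) is therefore available at every step. Then apply the
inner operators, bounding their norms by $h_j$. Eqs.~(\ref{inner}) and
(\ref{outer}) yield
\begin{equation}
\|u\|_q\leq(4/r)^{4(1-\kappa)/9}\,\|\bar p\|_q\,.
\label{unorm}
\end{equation}

Consider now the following sum over even sets:
\[
\Phi(t)=\sum_Sp(S)^{q-t}\,p(S\triangle e)^t\big/\|p\|_q^q\,.
\]
We have $\|u\|_q^q=2^{q-1}\Phi(q/2)\|p\|_q^q$ and
$\|\bar p\|_q^q\leq2^{q-1}\|p\|_q^q$. Thus (\ref{unorm}) gives
$\Phi(q/2)\leq(4/r)^{4q(1-\kappa)/9}$. The function $\Phi$ is log--convex and
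$\Phi(0)=\Phi(q)=1$, whence
\[
\Phi(q-1)\leq\Phi(q/2)^{2\min(1,q-1)/q}\leq(4/r)^\delta\,.
\]
The first inequality in (\ref{lift}) reads $Q(e\in\omega)\leq w_r\Phi(q-1)$. This
proves (\ref{key}).

\subsection{The hidden sign}\label{hidden}

Draw $\omega$ from $Q$, and choose $\sigma$ uniformly from the two configurations
with wall set $\partial\omega$. Then $\sigma$ has the law $\varrho(q)$. If $n_j$
denotes the number of open chords covering spin $j$, the sign
\begin{equation}
\varsigma=\sigma_j(-1)^{n_j}
\label{sign}
\end{equation}
does not depend on $j$, and takes each value with probability $1/2$. By
(\ref{wbounds}) and (\ref{key}), the mean number of open chords longer than $R$
that cover a given spin is $O(R^{-\delta})$, uniformly in $L$.

Any sequence $L\to\infty$ has a subsequence along which $(\omega,\sigma,\varsigma)$
converges in law on every finite window. Let ${\mathbb P}$ be the limit and
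${\mathbb E}$ its expectation. This is a stationary law on ${\mathbb Z}$, the shift
leaving $\varsigma$ fixed. By the uniform tail bound, all $n_j$ are finite and
(\ref{sign}) holds almost surely. The odds converge to positive limits, again
denoted by $w_r$, and (\ref{key}) persists. We shall prove that
\begin{equation}
\varsigma\ \mbox{is ${\mathbb P}$--almost surely a function of $\sigma$.}
\label{measurable}
\end{equation}
The argument adapts the switching idea of Griffiths, Hurst and Sherman~\cite{GHS}.

Let ${\mathcal C}$ be a finite cycle of chords, and let $\omega_c$ be the indicator
of $c\in\omega$. Replacing $\omega$ by $\omega\triangle{\mathcal C}$ leaves
$\partial\omega$ unchanged. It therefore multiplies $Q$ by
$W_{\mathcal C}(\omega)=\prod_{c\in{\mathcal C}}w_c^{1-2\omega_c}$. Testing against
local functions and passing to the limit, we get
\begin{equation}
{\mathbb E}\left[F(\omega\triangle{\mathcal C})\,W_{\mathcal C}(\omega)\,|\,\sigma\right]
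={\mathbb E}\left[F(\omega)\,|\,\sigma\right].
\label{cycle}
\end{equation}
There are countably many cycles and cylinder events. So, for almost every $\sigma$,
this holds for all ${\mathcal C}$ and all bounded measurable $F$.

Given $\sigma$, draw two independent copies $\omega,\omega'$, with signs
$\varsigma,\varsigma'$. The triple $(\sigma,\omega,\omega')$ is stationary, and the
graph $\Gamma=\omega\triangle\omega'$ has finite even degrees. Write
$x\leftrightarrow y$ if $x$ and $y$ are connected in $\Gamma$.

Fix $e=\{x,y\}$ of length $r$, and enumerate the simple paths from $x$ to $y$ that
do not use $e$. Let ${\mathcal E}_\ell$ be the event that $\ell$ is the first of
them contained in $\Gamma$. Switch the cycle ${\mathcal C}=\ell\cup\{e\}$ in both
copies. This preserves $\Gamma$, and it maps
${\mathcal E}_\ell\cap\{e\notin\omega\cup\omega'\}$ onto
${\mathcal E}_\ell\cap\{e\in\omega\cap\omega'\}$. On the first of these events
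$W_{\mathcal C}(\omega)W_{\mathcal C}(\omega')=w_r^2$, because each chord of $\ell$
is open in exactly one copy. Using (\ref{cycle}) twice and summing over $\ell$, we
obtain
\[
w_r^2\;{\mathbb P}(x\leftrightarrow y,\ e\notin\omega\cup\omega'\,|\,\sigma)
\leq{\mathbb P}(e\in\omega\,|\,\sigma)^2\,.
\]
A probability is at most its square root. Taking square roots, averaging over
$\sigma$ and using (\ref{key}), we arrive at
\begin{equation}
{\mathbb P}(x\leftrightarrow y)\leq\left(2+w_r^{-1}\right){\mathbb P}(e\in\omega)
\leq3\,(4/r)^\delta\,.
\label{connect}
\end{equation}

Each component of $\Gamma$ has even degrees, so the number of its chords covering
spin $j$ has the same parity for all $j$. Call the component odd if this parity is
odd. Every odd component covers spin $0$, so there are finitely many. If
$\varsigma\neq\varsigma'$, there is at least one. Let ${\mathcal O}$ be the vertex
set of a uniformly chosen odd component, or the empty set if there is none. It is a
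stationary random set, and (\ref{connect}) gives
\[
n^2\,{\mathbb P}(0\in{\mathcal O})^2\leq{\mathbb E}\,|{\mathcal O}\cap[1,n]|^2
\leq\sum_{x,y=1}^n{\mathbb P}(x\leftrightarrow y)=o(n^2)\,.
\]
Hence ${\mathcal O}$ is almost surely empty, and $\varsigma=\varsigma'$. This
proves (\ref{measurable}).

\subsection{Order for $q>1$}\label{order}

We stay with the subsequence just chosen. By (\ref{measurable}), for each
$\varepsilon>0$ there is a $\pm1$--valued function $g$ of finitely many spins with
${\mathbb P}(g\neq\varsigma)<\varepsilon$. The same inequality holds on all
sufficiently large rings of the subsequence, for $g$ and for each of its rotations.

Take $\varepsilon=1/4$ and let $g$ depend on $n$ spins. Let $\bar g$ be the average
of $\frac12[g(\sigma)-g(-\sigma)]$ over all rotations. By flip symmetry the mean of
$\bar g\,\varsigma$ is at least $1/2$, and so $\langle\bar g^2\rangle\geq1/4$.
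Changing one spin changes $\bar g$ by at most $2n/L$. Hence both functions
$n\bar\sigma\pm\bar g$ are increasing. They have mean zero, and the FKG inequality
yields
\[
n^2m_L^2\geq\langle\bar g^2\rangle\geq1/4\,.
\]
This comparison of variances goes back to Newman~\cite{Ne}. The original sequence
was arbitrary, so $\liminf_Lm_L^2>0$. Since $C(j)\geq0$, we also have
$m_L^2\geq1/L$. There is thus $\eta\in(0,\frac12]$ with $m_L^2\geq2\eta$ for all
$L$.

It remains to pass from the average to individual correlations. Conditioning on
$\sigma_i=1$, and using the FKG inequality and flip symmetry, we get
$C(i+j)\geq C(i)C(j)$. Eqs.~(\ref{wbounds}) and (\ref{lift}) give $C(1)\geq1/2$.
The symmetric set ${\mathcal A}=\{j:C(j)\geq\eta\}$ therefore contains $0$ and
$\pm1$, and it has at least $\eta L$ elements. Join two sites if their difference
lies in ${\mathcal A}$. This graph is connected. Along a shortest path the sets
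$v+{\mathcal A}$, taken at every third vertex $v$, are disjoint. So the diameter is
at most $3/\eta$, and $C(j)\geq\eta^{3/\eta}$ for all $j$. This is statement~1.

For statement~4 it again suffices to argue along convergent subsequences. The law
of $\omega$ given $\sigma$ is the same under $Q$ as under $P$. Hence the conditional
probability of $\varsigma=1$ is
$t(\sigma)={\mathcal P}^+(\sigma)/[2{\mathcal P}(\sigma)]$. No function of $\sigma$
predicts $\varsigma$ with an error below $\langle\min(t,1-t)\rangle$, so this
average tends to zero. Since $\langle t\rangle=1/2$, it follows that
\[
\frac{\sum_\sigma{\mathcal P}^+(\sigma)^q}{\sum_\sigma{\mathcal P}(\sigma)^q}
=2^q\langle t^q\rangle\longrightarrow2^{q-1}\,,
\]
which is the first assertion. For the second, place one rotation of $g$ inside each
arc. The joint law of these two signs is within $2\varepsilon$, in total variation,
of that of $(\varsigma,\varsigma)$. Their mutual information thus approaches $\ln2$
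as $\varepsilon\to0$, and it bounds that of the arcs from below.

To prove the Corollary, make the book periodic with period $L$ along the binding,
and cut its pages at depth $t$. The spins on the binding then have weight
$({\mathcal T}^t{\bf 1})^N$. As $t\to\infty$ their law tends to $\varrho(N/2)$. Let
$M_R$ be the magnetization at a site of the binding when all spins outside the ball
of radius $R$ around it are up. For large $L$ and $t$, condition on the spins
outside the two such balls around $0$ and $\lfloor L/2\rfloor$. The balls become
independent, and by monotonicity each central spin has conditional mean at most
$M_R$ in modulus. Statement~1 gives $M_R^2\geq c(N/2)$ for every $R$. Letting
$R\to\infty$ completes the proof.

\subsection{Shannon's point and its neighborhood}

Let $\bar\sigma_n=(\sigma_1+\cdots+\sigma_n)/n$. For every $q$, rotation invariance
and Jensen's inequality give
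\begin{equation}
m_L^2\leq\langle\bar\sigma_n^2\rangle\,.
\label{jensen}
\end{equation}
At $q=1$, apply (\ref{moments}) to an arc $T$ of $j$ sites, $1\leq j\leq L/2$. For
each $r<j$, exactly $2r$ chords of length $r$ have just one end in $T$. Since
$\theta_r\leq\exp[-1/(8r^2)]$, we recover the familiar decay $C(j)\leq j^{-1/4}$.
Thus $\langle\bar\sigma_n^2\rangle\leq4n^{-1/4}$ for $n\leq L/2$. This is
statement~2 for $q=1$.

For $q>1$ we have $Q/P\leq\|p\|_q^{-q}\leq2^{(q-1)L}$, so the relative entropy of
$Q$ with respect to $P$ is at most $(q-1)L\ln2$. The variable $\bar\sigma_n^2$
depends only on the chords with an end in $\{1,\ldots,n\}$. Each chord belongs to at
most $2n$ of the $L$ rotations of this family. As $P$ is a product measure,
Shearer's inequality bounds the relative entropy of the marginal on one family by
$2n(q-1)\ln2$. Pinsker's inequality and (\ref{jensen}) now give, for $n\leq L/2$,
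\[
m_L^2\leq4n^{-1/4}+\sqrt{n(q-1)}\,.
\]
The choice $n=\lceil(q-1)^{-2/3}\rceil$ proves statement~3 for $q\leq2$. For $q>2$
it is trivial.

\subsection{Absence of order for $q<1$}

Here we compare energy with entropy, in the spirit of Simon and Sokal~\cite{SS}.
Since $P(\omega\triangle\{e\})\geq w_eP(\omega)$, we have
$p(S\triangle e)\geq w_e\,p(S)$. By (\ref{wbounds}), flipping an arc of $r\leq L/2$
spins thus multiplies the escort probability by at least $(16r^2)^{-q}$.

Suppose that $m_L^2$ stays bounded away from zero along a sequence $L\to\infty$.
Pass to a stationary local limit of the spins. By (\ref{jensen}) and flip symmetry,
their ergodic average is positive with positive probability. Call a site $x$
$n$--good if
\[
\sigma_{x+1}+\cdots+\sigma_{x+k}>0\quad\mbox{and}\quad
\sigma_{x-k+1}+\cdots+\sigma_x>0\quad\mbox{for all }k_0\leq k\leq n\,.
\]
By Birkhoff's theorem we can fix $k_0$ so that a site is $\infty$--good with some
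probability $b>0$. Consider the pairs of $n$--good sites $x\in[1,n]$,
$y\in[2n+1,3n]$. By the mean ergodic theorem and Jensen's inequality, their expected
number is at least $(b^2-o(1))n^2$. Being $n$--good is a local property. So, for
each large $n$, the expected number is at least $b^2n^2/2$ on some ring with
$L\geq6n$.

To each such triple $(\sigma,x,y)$ assign the configuration obtained by flipping the
spins $x+1,\ldots,y$. Let $(\sigma,x,y)$ and $(\sigma',x',y')$ have the same image,
with $x<x'$. Then $\sigma'=-\sigma$ on $x+1,\ldots,x'$. If $x'-x\geq k_0$, both
configurations would have a positive sum there, which is impossible. The same
applies to $y$ and $y'$. Each configuration is therefore the image of at most
$k_0^2$ triples. Summing the escort probabilities of the images gives
\[
\frac12\,b^2n^2\,(144n^2)^{-q}\leq k_0^2\,.
\]
For $q<1$ this fails when $n$ is large. Statement~2, and with it the Theorem, is
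proved.

\section{Conclusions and outlook}

At the Ising quantum critical point, Shannon's value $q=1$ is itself a transition
point. For every $q>1$, however close to one, the average that defines the hybrid
entropy is taken in an ordered state in which distant regions share a full bit.
For $q\leq1$ there is no magnetic order. The mechanism is visible in
(\ref{transport}). Amplification on one side of a chord is cancelled by the decay
of the fermion propagator, while noise on the other side contracts every $\ell^q$
norm with $q>1$.

Two questions are left open. First, Ref.~\cite{SMP} predicts
${\mathcal I}_q({\mathcal P})=a_qL+\ln2+o(1)$ for $q>1$. Statement~4 exhibits the
$\ln2$ due to symmetry breaking, but we have not shown that
${\mathcal I}_q({\mathcal P}^+)$ is free of a constant term. Nor have we obtained
the corresponding expansion of ${\mathcal D}_q$. Second, our proof uses the product
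formula (\ref{cauchy}). It does not cover other chains in the Ising universality
class, or books bound along a lattice axis as in Ref.~\cite{DGT}, although the same
threshold is expected there.

\end{document}
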